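# The Exact Price of Anarchy of Interdependent Multidefender Security Games with a Damage-Maximizing Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

When several defenders protect parts of one network, an investment by one of them shields the others from contagion but also pushes the attacker toward them. Lou, Smith, and Vorobeychik analyzed this game for independent, identical targets and studied the interdependent case by simulation. We determine its price of anarchy exactly, for every network and every division of the targets, when the attacker maximizes total expected damage and breaks ties uniformly. The worst case is taken over protection technologies that offer perfect protection at a finite price, and over mixed approximate equilibria with vanishing error.

The price of anarchy is finite if and only if each defender bears a strictly larger share of the damage from an attack on any of her own targets than from an attack on any other target. It then equals the larger of two explicit quantities, one for over-investment and one for under-investment. If targets are valued only by their owners and no link transmits with certainty, the condition always holds for a single defender and for one defender per target. It can fail in between, which yields a proof that welfare can be non-monotonic in decentralization. Finally, a simple damage-sharing pool gives price of anarchy exactly $\sqrt n$ on every network with $n$ defenders. No transfer scheme that is independent of the technology and satisfies a mild continuity condition does better.

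## 1. Introduction

Stackelberg security games usually place a single agency in charge of all targets. Much infrastructure is organized differently. A power grid has many operators, each of whom pays for securing her own equipment, while a failure at one site can spread to equipment owned by others. A regulator would like to know how much this division of responsibility can cost, which divisions are dangerous, and what can be done about them.

Lou, Smith, and Vorobeychik (2015) introduced a model for these questions. Each of $n$ defenders protects several targets, an attacker observes the defenses and strikes one target, and the failure then cascades. For independent, identical targets they characterized equilibria and found over-investment. For interdependent targets they considered a closed-form analysis intractable and computed approximate equilibria instead. Their experiments produced a puzzle: with strong interdependence, moderate decentralization caused serious under-investment, yet extreme decentralization was nearly optimal.

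We show that the interdependent model has a closed-form analysis when the attacker maximizes total expected damage. Let $s_{ij}$ be defender $i$'s *share* of the expected damage from a successful attack on target $j$. Defender $i$ has a *trap* if her share at some target of another defender is at least her share at some target of her own. Protecting the latter may then move the attack to a place that is no better for her.

We obtain three results. In each, the price of anarchy (PoA) of a network is the worst case over protection technologies and over equilibria with vanishing error, as defined in Section 3.

1. **An exact formula.** A network with a trap has infinite PoA. Every other network has
$$
\mathrm{PoA}=\max\Big\{\ \sum_{i=1}^n\max_{j\in T_i}s_{ij}\ ,\ \ \max_i\max_{j\in T_i}\frac1{s_{ij}}\ \Big\},
$$
where $T_i$ is the set of targets of defender $i$. For trap-free networks the worst-case ratio is the same if the best equilibrium is selected (Theorem 1).

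2. **Non-monotonicity.** Suppose that targets are valued only by their owners and that no link transmits with certainty. Then no network has a trap under full centralization or full decentralization (Theorem 2). With a small uniform protection cost, both extremes are exactly optimal (Theorem 3). On suitable chains and toroidal grids, intermediate decentralization admits equilibria that are worse by an arbitrarily large factor (Theorems 4 and 5).

3. **A square-root law.** If the attacked defender pays a fraction $1/\sqrt n$ of the total damage and the others split the rest equally, the PoA is exactly $\sqrt n$ on every network. This is optimal among transfer schemes that do not depend on the technology and are continuous along the coordinate axes, including schemes that observe all defenses (Theorem 6).

Section 2 discusses related work and Section 3 defines the model. Sections 4, 5, and 6 contain the three results. The calculations for chains and grids are in the appendix.

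## 2. Related Work

The closest work is that of Lou et al. (2015). We take from it the model, the uniform tie-breaking rule, and the question of non-monotonicity. Its treatment of interdependence comes from Letchford and Vorobeychik (2012), who use the independent cascades of Kempe, Kleinberg, and Tardos (2003). Later work on multiple defenders mainly concerns existence and computation of equilibria when resources are fixed and carry no cost (Gan, Elkind, & Wooldridge, 2018; Mutzari, Aumann, & Kraus, 2022; Song, Ling, & Fang, 2023). Gan et al. also use equilibria with vanishing error.

A second line of work gives each defender one node. Bachrach, Draief, and Goyal (2013) and Acemoglu, Malekian, and Ozdaglar (2016) show that a strategic attacker can cause over-investment despite contagion. De Witte, Frasca, Overvest, and Timmer (2019) find a transition from over- to under-investment on vertex-transitive networks with quadratic costs. Cerdeiro, Dziubiński, and Goyal (2017) limit the cost of decentralization by designing the network. Jiang, Anantharam, and Walrand (2011) bound the price of anarchy without a strategic attacker. We know of no earlier exact formula for arbitrary networks with a strategic attacker and several targets per defender.

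The two extreme incentive structures in our model resemble the weakest-link and weakest-target games of Grossklags, Christin, and Chuang (2008). The general case resembles an all-pay auction with identity-dependent externalities, where equilibria need not be payoff equivalent (Klose & Kovenock, 2015). We therefore bound welfare without solving for equilibria. Our bound on spending is a deviation argument in the style of Roughgarden (2015). Our bound on damage rests on an unraveling like that in the traveler's dilemma (Basu, 1994), which we apply to every subset of defenders.

Liability as a remedy is studied by Lakdawalla and Talley (2005) for terrorism and by Gudmundsson, Hougaard, and Sethuraman (2024) for cascading disruptions. The efficient rules of the latter depend on the protection technologies. Naghizadeh and Liu (2013) obtain efficiency through an exchange of messages. Our schemes use neither, and we evaluate them by their worst equilibrium, as Chen, Roughgarden, and Valiant (2010) do for network cost sharing.

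## 3. The Multidefender Model

### 3.1 The Interdependent Model

A set $T$ of $m$ targets is partitioned into nonempty sets $T_1,\dots,T_n$, and defender $i$ owns $T_i$. The targets are the nodes of a directed or undirected graph. Each edge is *live* independently, with its own probability. A successful attack on $j$ affects the set $R_j$ of nodes reachable from $j$ along live edges, including $j$ itself. Defender $i$ loses $v_{iy}\ge0$ when target $y$ is affected. Define
$$
L_{ij}=\mathbb E\sum_{y\in R_j}v_{iy},\qquad V_j=\sum_i L_{ij},\qquad s_{ij}=\frac{L_{ij}}{V_j}.
$$
We assume $V_j>0$, and write $h=\min_jV_j$ and $\bar V=\max_jV_j$. We call all these data, including the partition, a *network*. Sections 4 and 6 use only the facts that shares are nonnegative and $\sum_i s_{ij}=1$, so they also apply to other models of contagion.

A *technology* gives each target finitely many configurations. Each has a nonnegative cost and a probability that a direct attack succeeds. As in Lou et al. (2015), configurations do not affect the subsequent spread. We assume that every target has a configuration with success probability zero, and that a configuration with the largest success probability is free.

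A defender may randomize among the configurations of each of her targets. The *exposure* $x_j$ is $V_j$ times the resulting success probability, and ranges over an interval $[0,\bar x_j]$. Let $f_j(x)$ be the least expected cost of exposure $x$, with $f_j(x)=0$ for $x\ge\bar x_j$. This function is convex, piecewise linear, and nonincreasing.

We take a pure strategy of defender $i$ to be her vector of exposures, at *spending* $e_i=\sum_{j\in T_i}f_j(x_j)$. Allowing costlier mixtures with the same exposures changes nothing below, since a defender wastes at most $\epsilon$ on them in an $\epsilon$-equilibrium. Her *level* is $t_i=\max_{j\in T_i}x_j$, and her *top targets* are those that attain it.

The attacker observes the exposures and attacks a uniformly random target of maximum exposure. The expected *damage* is thus $D=\max_it_i$. Defender $i$'s *loss* $\ell_i$ is $D$ times the average of $s_{ij}$ over the targets of maximum exposure. She minimizes $\ell_i+e_i$. The social cost is $SC=D+\sum_ie_i$.

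Let
$$
C_i(t)=\sum_{j\in T_i}f_j(t),\qquad C(t)=\sum_iC_i(t),
$$
and let $g_i(u)$ be minus the right derivative of $C_i$ at $u$. Then $g_i$ is bounded and nonincreasing, $C_i(t)=\int_t^\infty g_i(u)\,du$, and $e_i\ge C_i(t_i)$. The optimal social cost is
$$
OPT=\min_{t\ge0}\ \{t+C(t)\}.
$$

### 3.2 Solution Concepts

A Nash equilibrium among the defenders is an *average-case Stackelberg equilibrium* (ASE). Lou et al. (2015) show that one need not exist in pure strategies. We therefore let the defenders draw their exposure vectors independently at random, with the attacker observing the outcome. A profile is an *$\epsilon$-ASE* if no defender can lower her expected cost by more than $\epsilon$.

Suppose that $\epsilon$-ASE exist for every $\epsilon>0$. Let $SC^+$ and $SC^-$ be the limits, as $\epsilon\downarrow0$, of the supremum and the infimum of $\mathbb E[SC]$ over all $\epsilon$-ASE. Every exact equilibrium, pure or mixed, has cost between them. The *price of anarchy* and *price of stability* of a network are
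$$
\mathrm{PoA}=\sup\frac{SC^+}{OPT},\qquad \mathrm{PoS}=\sup\frac{SC^-}{OPT}.
$$
The suprema are over all technologies for which these limits are defined and $OPT>0$.

## 4. Equilibrium Analysis of Interdependent Multidefender Security Games

A *trap* for defender $i$ is a pair $(j,j')$ with $j\in T_i$, $j'\notin T_i$, and $s_{ij'}\ge s_{ij}$. Define
$$
a_i=\min_{j\in T_i}s_{ij},\qquad \bar a_i=\max_{j\in T_i}s_{ij},\qquad A=\sum_i\bar a_i,\qquad F=\frac1{\min_ia_i}.
$$
The quantity $A$ measures the arms race among defenders, and $F$ measures free riding. In a trap-free network, $a_i>0$ and $s_{ij}\le\bar a_i$ for every $j\in T$. Hence $A\ge1$ and $1\le F<\infty$.

**Theorem 1.** *In the model of Section 3:*

*(a) A network with a trap has $\mathrm{PoA}=\infty$, even if only pure profiles are considered.*

*(b) In a trap-free network, every technology admits an $\epsilon$-ASE for every $\epsilon>0$, and*
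$$
SC^+\le\min_{t\ge0}\ \{A\,t+F\,C(t)\}. \tag{1}
$$
*Moreover, $\mathrm{PoA}=\mathrm{PoS}=\max\{A,F\}$.*

We first establish existence, and then bound under-investment and over-investment separately. In Sections 4.1–4.3 the network is trap-free. We fix $\mu>0$ such that $s_{ij}\ge s_{ij'}+\mu$ whenever $j\in T_i$ and $j'\notin T_i$.

### 4.1 Existence

Without traps, a defender never increases her loss by lowering her level while keeping the same top targets.

**Lemma 1.** *Suppose defender $i$ lowers her level from $t$ to $t'<t$, and either $t'=0$ or her top targets are unchanged. Let $d$ be the highest level of the other defenders, or $0$ if there are none. Her loss*

1. *is unchanged if $d>t$;*
2. *falls by at least $a_i(t-t')$ if $d\le t'$;*
3. *falls by at least $\mu t/m$ if $t'<d\le t$.*

*Proof.* The first case is immediate. Let $s$ be her average share over her original top targets. Let $s'$ be her average share over the other defenders' targets of exposure $d$. Then $s\ge a_i$ and $s\ge s'+\mu$.

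In the second case her loss is $st$ before the change and at most $st'$ after it. In the third case it is $s'd\le s't$ after the change. Before the change she is attacked with probability at least $1/m$, so her loss is at least $(s'+\mu/m)t$. ∎

**Lemma 2.** *An $\epsilon$-ASE exists for every $\epsilon>0$.*

*Proof.* Fix $\delta>0$. Restrict defender $i$ to the zero vector and the following finitely many strategies. She chooses a positive multiple $t$ of $\delta$ and a nonempty set of her targets with $\bar x_j\ge t$. These get exposure $t$, and her other targets get $\min\{\bar x_j,t-\delta\}$.

Given any unrestricted strategy, round its level down to a multiple of $\delta$. Take the restricted strategy with that level and the same top targets, or the zero vector if the rounded level is zero. By Lemma 1, this does not increase her loss against any opposing profile. It increases her spending by at most $2\delta g_i(0)$. A mixed Nash equilibrium of the finite game is therefore a $2\delta\max_ig_i(0)$-ASE. ∎

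### 4.2 Under-Investment

Consider a sequence of $\epsilon$-ASE with $\epsilon\to0$. Levels lie in $[0,\bar V]$, so we may pass to a subsequence along which each $t_i$ converges in distribution. Let $G_i$ be the limiting distribution function. Call $u>0$ *regular* if every $G_i$ is continuous at $u$. All but countably many $u>0$ are regular.

The next lemma says that a group of defenders cannot stay above level $u$ if all of them find protection cheap there.

**Lemma 3.** *Let $u$ be regular, let $S$ be a nonempty set of defenders, and put $B=\prod_{k\notin S}G_k(u)$. If $g_i(u)<a_iB$ for every $i\in S$, then $G_i(u)=1$ for every $i\in S$.*

*Proof.* Choose $B'\in(0,B)$ and $\eta>0$ with $g_i(u)\le a_iB'-\eta$ for all $i\in S$. In particular, $g_i(u)\le1$. Let $E$ be the event that $t_k\le u$ for all $k\notin S$. It is independent of the strategies drawn by $S$. Far enough along the sequence, it has probability at least $B'$.

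Take any $0<\delta<B'\mu u/(2mn)$, and then $K>0$ with $ne^{-K\delta}\le\eta/2$. On $[0,\bar V]$ define
$$
w(t)=\begin{cases}e^{K(t-\bar V)},&t>u+\delta,\\0,&t\le u+\delta.\end{cases}
$$

Consider the following deviation for a defender $i\in S$. She draws her exposures as before. Then, with probability $w(t_i)$, she replaces each of her exposures $x_j>u$ by $\max\{x_j-\delta,u\}$. This replacement lowers her level by $\delta$ and preserves her top targets, so it never increases her loss. By convexity, it increases her spending by at most $\delta g_i(u)\le\delta$.

We add the gains from these $|S|$ unilateral deviations, conditioning on the original draws of the defenders in $S$. Let $t=\max_{k\in S}t_k$, attained by $i$. If $t\le u+\delta$, the sum is zero. Otherwise there are two cases.

1. Every other member of $S$ has level at most $t-\delta$. On $E$, Lemma 1 shows that the replacement reduces $i$'s loss by at least $a_i\delta$. Each other member makes her replacement with probability at most $e^{-K\delta}w(t)$. The conditional sum is at least
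$$
w(t)\big(B'a_i\delta-\delta g_i(u)-n\delta e^{-K\delta}\big)\ge w(t)\,\delta\eta/2.
$$

2. Another member of $S$ has level in $(t-\delta,t]$. On $E$, the replacement reduces $i$'s loss by at least $\mu u/m$. Since $w$ is nondecreasing, the conditional sum is at least
$$
w(t)\big(B'\mu u/m-n\delta\big)\ge w(t)\,n\delta.
$$

In both cases $w(t)\ge e^{-K\bar V}$. The expected sum of gains is at most $n\epsilon$, so
$$
\delta\min\{\eta/2,n\}\,e^{-K\bar V}\ \Pr\Big[\max_{k\in S}t_k>u+\delta\Big]\le n\epsilon .
$$
The coefficient on the left does not depend on $\epsilon$. Hence the probability tends to zero, and $G_i(u+\delta)=1$ for every $i\in S$. Letting $\delta\downarrow0$ completes the proof. ∎

We now apply this lemma repeatedly, to charge the damage to the money that the defenders save.

**Lemma 4.** *For every regular $u$,*
$$
1-\prod_iG_i(u)\ \le\ F\sum_ig_i(u)\big(1-G_i(u)\big).
$$

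*Proof.* We omit the argument $u$. Start with $S=\{i:G_i<1\}$. As long as $S$ is nonempty, Lemma 3 provides a defender $i\in S$ with $g_i\ge a_i\prod_{k\notin S}G_k$. Remove her from $S$ and repeat.

This orders the original set as $i_1,\dots,i_r$, with $Fg_{i_l}\ge G_{i_1}\cdots G_{i_{l-1}}$ for each $l$. Therefore
$$
F\sum_{l=1}^rg_{i_l}(1-G_{i_l})\ \ge\ \sum_{l=1}^rG_{i_1}\cdots G_{i_{l-1}}(1-G_{i_l})\ =\ 1-\prod_iG_i. \qquad ∎
$$

### 4.3 Over-Investment

**Lemma 5.** *In every $\epsilon$-ASE and for every $t\ge0$,*
$$
\mathbb E[SC]\le n\epsilon+At+\mathbb E(D-t)^++\sum_i\mathbb E\,C_i(\max\{t_i,t\}).
$$

*Proof.* Fix $\delta\in(0,1)$, and let defender $i$ modify her draw as follows. If $t_i\le t$, she sets each of her exposures to $\min\{\bar x_j,t\}$. If $t_i>t$, she leaves her top targets unchanged and sets her other exposures to $\min\{\bar x_j,(1-\delta)t_i\}$. As $\delta\to0$, her new spending tends uniformly to $C_i(\max\{t_i,t\})$.

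When the original damage $D$ exceeds $t$, her loss is unchanged. When $D\le t$, her new loss is at most $\bar a_it$. The equilibrium condition gives
$$
\mathbb E[e_i]+\mathbb E[\ell_i\mathbf 1_{D\le t}]\le\epsilon+\mathbb E\,C_i(\max\{t_i,t\})+\bar a_it\Pr[D\le t].
$$
Sum over $i$, using $\sum_i\ell_i=D$. Then add $\mathbb E[D\mathbf 1_{D>t}]=t\Pr[D>t]+\mathbb E(D-t)^+$ to both sides. The claim follows because $A\ge1$. ∎

### 4.4 The Price of Anarchy

*Proof of Theorem 1.* We begin with part (b). Existence is Lemma 2.

*Upper bound.* Take a sequence as in Section 4.2 whose expected social cost tends to $SC^+$. The expectations on the right of Lemma 5 are of bounded continuous functions of the independent levels. Also,
$$
C_i(\max\{t_i,t\})=\int_t^\infty g_i(u)\mathbf 1_{t_i\le u}\,du.
$$
Passing to the limit, and then using Lemma 4 and $F\ge1$, we obtain
$$
\begin{aligned}
SC^+&\le At+\int_t^\infty\Big(1-\prod_iG_i(u)+\sum_ig_i(u)G_i(u)\Big)du\\
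&\le At+F\int_t^\infty\sum_ig_i(u)\,du\ =\ At+F\,C(t).
\end{aligned}
$$
This is (1). Choosing the $t$ that attains $OPT$ gives $\mathrm{PoA}\le\max\{A,F\}$.

For the lower bounds, say that a target has *price* $\gamma>0$ if $\bar x_j=h$ and $f_j(x)=\gamma(h-x)$ on $[0,h]$. Two configurations realize this. In each construction, all targets not mentioned have $\bar x_j=0$, and $OPT>0$.

*Free riding.* Choose $i$ and $j\in T_i$ with $s_{ij}=1/F$, and give $j$ a price $\gamma>1/F$. Defender $i$'s cost is $x_j/F+\gamma(h-x_j)$. Every $\epsilon$-ASE therefore has $(\gamma-1/F)\,\mathbb E(h-x_j)\le\epsilon$. Thus $SC^-\ge h$, while $OPT\le\gamma h$. Letting $\gamma\downarrow1/F$ gives $\mathrm{PoS}\ge F$.

*Arms race.* Fix $\eta\in(0,1)$. For each $i$, choose $j_i\in T_i$ with $s_{ij_i}=\bar a_i$, and give it price $(1-\eta)\bar a_i$. The remaining targets are attacked only when $D=0$, so deleting their columns from the share matrix changes no payoff. The reduced game is trap-free, and in it $a_i=\bar a_i>g_i(u)$ for all $u$.

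By Lemma 3, with $S$ the set of all defenders, every limiting level is zero. Hence $SC^-\ge C(0)=(1-\eta)Ah$, while $OPT\le h$. This gives $\mathrm{PoS}\ge A$. Since $\mathrm{PoS}\le\mathrm{PoA}$, part (b) follows.

*Part (a).* Let $(j,j')$ be a trap for $i$, and let $k$ own $j'$. Give both targets a price $\gamma<1$, so that $OPT\le2\gamma h$.

If $s_{kj}\ge s_{kj'}$, then $x_j=x_{j'}=h$ is an exact ASE. An owner who invests sends the attack to the other target, where her share is no smaller.

If $s_{kj}<s_{kj'}$, take $x_j=h$ and $x_{j'}=h-\delta$. Every deviation leaves $i$ with loss at least $s_{ij}(h-\delta)$. Every deviation leaves $k$ with loss at least $s_{kj}h$, and she spends only $\gamma\delta$. The profile is thus a $\delta$-ASE.

In both cases $SC^+\ge h$, so $\mathrm{PoA}\ge1/(2\gamma)$ for arbitrarily small $\gamma$. ∎

For independent targets valued only by their owners, $A=n$ and $F=1$. The PoA is then exactly $n$, however heterogeneous the targets are.

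The upper bound changes little if the defenders' draws are correlated. Suppose that no defender gains more than $\epsilon$ from any rule for modifying her own draw. Lemma 5, and Lemma 3 with $S$ the set of all defenders, do not use independence. So at each regular $u$, either the limiting probability of $D>u$ is zero or $F\sum_ig_i(u)\ge1$. The same integration bounds the PoA of correlated equilibria in trap-free networks by $\max\{A,F+1\}$.

## 5. Analysis of Decentralization on Networks

In this section all edge probabilities are less than $1$, and targets are valued only by their owners. That is, $v_{ij}=v_j>0$ for $j\in T_i$, and $v_{ij}=0$ otherwise. We call such networks *standard*. They have $a_i>0$ whether or not they have traps.

### 5.1 Which Partitions Can Have Traps

**Theorem 2.** *A partition of $m$ targets is trap-free in every standard network if and only if each of its parts has size $1$, $m-1$, or $m$. In particular, a standard network with one defender per target has*
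$$
\mathrm{PoA}=\max\Big\{\sum_j\frac{v_j}{V_j},\ \max_j\frac{V_j}{v_j}\Big\}.
$$

*Proof.* We use the inequality of Harris (1960): nondecreasing functions $X,Y$ of finitely many independent Bernoulli variables satisfy $\mathbb E[XY]\ge\mathbb E[X]\,\mathbb E[Y]$.

Suppose $T_i=\{j\}$, and let $j'\ne j$. Put $\pi=\Pr[j\in R_{j'}]<1$, and write $v(R)=\sum_{y\in R}v_y$. If $j\in R_{j'}$, then $R_j\subseteq R_{j'}$. Both $v(R_j)$ and $\mathbf 1_{j\in R_{j'}}$ are nondecreasing in the set of live edges. Hence
$$
V_{j'}\ \ge\ \mathbb E\big[v(R_j)\mathbf 1_{j\in R_{j'}}\big]+(1-\pi)v_{j'}\ >\ \pi V_j .
$$
It follows that $s_{ij'}=\pi v_j/V_{j'}<v_j/V_j=s_{ij}$, so $i$ has no trap. The displayed formula now follows from Theorem 1.

A defender with all $m$ targets has no trap by definition. If she has $m-1$ targets, there is exactly one other defender, and their shares sum to one. Reversing a trap of hers would give a trap for that single-target defender, which is impossible.

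Conversely, suppose that $T_i$ contains two targets $j,y$ and omits two targets $j',y'$. Use just two undirected edges, $\{j,j'\}$ and $\{y,y'\}$, each with probability $1/2$. Set $v_j=v_{y'}=1$ and $v_{j'}=v_y=4$. Then $s_{ij}=1/3$ and $s_{iy'}=2/3$, so $(j,y')$ is a trap. ∎

For example, take a connected vertex-transitive graph with unit values, a common edge probability, and one defender per node. Let $V$ be the expected cascade size. The PoA is $\max\{m/V,V\}$. As the edge probability grows from $0$ toward $1$, the PoA falls from $m$ to $\sqrt m$ and then rises back toward $m$.

### 5.2 Uniform Protection Costs

The lower bounds in Theorem 1 choose the technology adversarially. Traps also matter under the *uniform technology*, in which each target is either left unprotected or perfectly protected at a common cost $c>0$. Here $\bar x_j=V_j$ and $f_j(x)=c(1-x/V_j)^+$.

Call $c$ *cheap* if
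$$
c\sum_{j\in T_i}\frac1{V_j}<a_i\ \text{ for every } i,\qquad\text{and}\qquad c\sum_{j\in T}\frac1{V_j}\le1 .
$$
Every sufficiently small $c$ is cheap. The first condition gives $g_i<a_i$ everywhere. The second makes full protection optimal, so $OPT=cm$.

**Theorem 3.** *Consider a standard network with the uniform technology and a cheap cost $c$.*

*(a) If the network is trap-free, then $SC^+=OPT$.*

*(b) If it has a trap and the numbers $V_j$ are distinct, then for every $\epsilon>0$ there is a pure $\epsilon$-ASE with damage at least $h=\min_jV_j$. Hence $SC^+/OPT\ge h/(cm)$.*

The $V_j$ are distinct for almost every choice of values, because $V_j-V_{j'}$ is a linear form in which $v_j$ has a positive coefficient. Part (b) uses the following construction.

**Lemma 6.** *Let $c$ be cheap, and let $(j,j')$ be a trap for $i$. Suppose that $0<2\delta\le t\le V_j$, that $t-\delta\le V_{j'}$, and that*

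*(i) $s_{ij}\le s_{iy}$ for every $y\in T_i$ with $V_y\ge t-\delta$;*

*(ii) $s_{kj}\le s_{ky}$ for every $k\ne i$ and every $y\in T_k$ with $V_y\ge t$.*

*Then the profile with $x_j=t$, $x_{j'}=t-\delta$, and $x_y=\min\{V_y,t-2\delta\}$ elsewhere is a $3\delta$-ASE.*

*Proof.* Fix any defender $k$, and let $d$ be the highest exposure outside $T_k$. If $k=i$, then $d=t-\delta$, attained only at $j'$. Otherwise $d=t$, attained only at $j$.

After any deviation by $k$, the damage $D$ is at least $d$. By the hypotheses, her share at every target that may be attacked is at least $s_{kj}$. If $D>d$, only her own targets are attacked, so her share is also at least $a_k$. Her loss is therefore at least $s_{kj}d+a_k(D-d)$. Her spending is at least $C_k(D)\ge C_k(d)-a_k(D-d)$. Thus her cost is at least
$$
s_{kj}d+C_k(d)\ \ge\ s_{kj}t+C_k(t)-\delta .
$$
Without deviating she pays at most $s_{kj}t+C_k(t-2\delta)\le s_{kj}t+C_k(t)+2\delta$. ∎

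*Proof of Theorem 3.* (a) By Lemma 3, with $S$ the set of all defenders, every limiting level is zero. Lemma 5 with $t=0$ then gives $SC^+\le C(0)=OPT$.

(b) Let $t_0\ge h$ be the maximum of $\min\{V_j,V_{j'}\}$ over all traps $(j,j')$. Let $j_0$ be the unique target with $V_{j_0}=t_0$, and let $H=\{y:V_y>t_0\}$. No trap has both members in $H$, and some trap consists of $j_0$ and a member of $H$. We apply Lemma 6 with any sufficiently small $\delta$, in one of two ways.

1. *Some trap has the form $(j,j_0)$ with $j\in H$.* Let $i$ own $j$. We may take $j$ to minimize $s_{ij}$ over $T_i\cap H$. Use $j'=j_0$ and $t=t_0+\delta$. Condition (i) holds by the choice of $j$. Condition (ii) holds because no pair $(y,j)$ with $y\in H$ is a trap.

2. *No trap has that form.* Then some defender $i$ has a trap $(j_0,j')$ with $j'\in H$. Use $j=j_0$ and $t=t_0$. For $y\in T_i\cap H$, the pair $(y,j')$ is not a trap, so $s_{iy}>s_{ij'}\ge s_{ij_0}$. This gives (i). Condition (ii) follows from the assumption of this case. ∎

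Under a cheap cost, full protection is itself an ASE, since moving to level $t$ adds at least $a_it$ to a defender's loss and saves her less. The inefficiency in part (b) is therefore a failure of coordination, which the absence of traps rules out.

### 5.3 Non-Monotonicity

We can now prove non-monotonicity with the graph, the values, and the protection cost held fixed. Only the partition varies. The proofs of the next two theorems are in the appendix. The first concerns strong interdependence.

**Theorem 4.** *Fix $m$ and $c,\theta\in(0,1)$. Consider an undirected path on $m$ nodes with edge probability $p$ and the uniform technology with cost $c$. Divide it into $n$ intervals of equal length $k=m/n$. For every $p<1$ close enough to $1$, and almost every value vector in some neighborhood of $(1,\dots,1)$,*
$$
\frac{SC^+}{OPT}=1\ \text{ if } n\in\{1,m\},\qquad\qquad \frac{SC^+}{OPT}\ge\frac\theta c\ \text{ if } n(k-1)>3k-1 .
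$$

For $m=64$, the second case covers $n=4,8,16,32$.

The second theorem concerns a grid with identical values. Let $\chi(p)$ be the expected size of the cluster of the origin in bond percolation on $\mathbb Z^2$. It is finite for $p<1/2$ and tends to infinity as $p\uparrow1/2$ (Kesten, 1980; Grimmett, 1999). The hypothesis below therefore holds on a nonempty interval.

**Theorem 5.** *Let $p<1/2$ satisfy $\chi(p)\ge18$. There is $b_0$ such that the following holds for all integers $b\ge b_0$ and $q\ge2$. Consider the $qb\times qb$ toroidal grid with unit values, edge probability $p$, and the uniform technology with $c<1/m$.*

*With one defender, or with one defender per node, $SC^+=OPT$. With $q^2$ defenders who own the cells of the regular tiling by $b\times b$ squares, there is for every $\epsilon>0$ a pure $\epsilon$-ASE with arbitrarily small total spending, and $SC^+/OPT\ge17/(cm)$.*

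The reason is geometric. A cascade that starts at a corner of a large square does roughly a quarter of its damage inside the square. One that starts just outside the middle of a side does roughly half. The owner therefore prefers an attack on her own corner to an attack on that neighboring target.

## 6. Optimal Sharing of Damage

In a trap-free network $A\ge n\min_ia_i=n/F$, so every network has PoA at least $\sqrt n$. We now show that a regulator can always attain this value and cannot improve on it.

A *transfer scheme* replaces each loss $\ell_i$ by a bounded measurable charge $P_i(x)$, defined on $\prod_j[0,V_j]$. Transfers affect neither the attacker nor the social cost. The charges may depend on the network and on all exposures, and they need not balance the budget. They may not depend on the technology. We assume that each $P_i$ is continuous on each coordinate axis, including at the origin.

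The *square-root pool* is the following scheme. The owner of the attacked target bears a fraction $1/\sqrt n$ of the total realized damage. Every other defender bears a fraction $1/(n+\sqrt n)$. These fractions sum to one, so the pool balances the budget. It needs to know only where the attack began and what each defender lost.

**Theorem 6.** *On every network with $n$ defenders, the square-root pool admits an $\epsilon$-ASE for every technology and every $\epsilon>0$, and its PoA is exactly $\sqrt n$. On every such network, every transfer scheme as defined above has PoA at least $\sqrt n$, even for exact pure equilibria.*

*Proof.* Under the pool, defender $i$'s share is $1/\sqrt n$ at each of her own targets and $1/(n+\sqrt n)$ elsewhere. This share matrix is trap-free, with $A=F=\sqrt n$. Theorem 1 gives the first claim.

Now fix any scheme and choose one target $j_i\in T_i$ for each $i$. For $x\in[0,h]$, let $\varphi_i(x)$ be the change in $i$'s charge when the exposure of $j_i$ rises from $0$ to $x$ and all other exposures are zero. There are two cases.

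1. *We have $\varphi_i(x)\ge x/\sqrt n$ for all $i$ and $x$.* Give each $j_i$ the price $1/\sqrt n$, and set $\bar x_j=0$ elsewhere. Full protection is an exact equilibrium. It costs $\sqrt n\,h$, while $OPT=h$.

2. *For some $i$, the function $\varphi_i(x)-x/\sqrt n$ takes a negative value.* By continuity it attains its minimum on $[0,h]$ at some $x_0>0$. Set $\bar x_{j_i}=x_0$ and $f_{j_i}(x)=(x_0-x)^+/\sqrt n$, and set $\bar x_j=0$ elsewhere. Exposure $x_0$ is a best response for $i$, and the other defenders have no choices. This equilibrium costs $x_0$, while $OPT=x_0/\sqrt n$. ∎

Theorem 1 also evaluates the two obvious alternatives. Making the attacked defender liable for all damage gives PoA $n$. Sharing all damage equally gives infinite PoA for $n\ge2$, because every defender then has a trap.

## 7. Conclusion

Against a damage-maximizing attacker, the worst-case cost of decentralized defense depends only on the matrix of damage shares. Traps make it unbounded. Without traps it is the larger of an arms-race term and a free-riding term, and balancing the two gives an optimal sharing rule. In standard networks, Harris's inequality excludes traps under full decentralization, which is why that extreme can outperform intermediate ones.

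Our results give a mechanism for the non-monotonicity that Lou et al. (2015) observed, but they do not identify which equilibria their heuristic selects. Attackers with other objectives, and protection that also blocks the spread of a failure, are outside our analysis.

## Appendix

**Proof of Theorem 4.** First take unit values, and suppose that $n(k-1)>3k-1$. Number the nodes $1,\dots,m$, so that defender $2$ owns $k+1,\dots,2k$. We have $L_{2,k}=pL_{2,k+1}=pL_{2,2k}$. Hence $s_{2,k}>s_{2,2k}$ if and only if $pV_{2k}>V_k$.

Write $p=1-\eta$ and $\Delta_j=\sum_y|j-y|$. Then
$$
V_j=\sum_yp^{|j-y|}=m-\eta\Delta_j+O(\eta^2).
$$
Since $\Delta_j-\Delta_{j+1}=m-2j$, we get $\Delta_k-\Delta_{2k}=km-k(3k-1)$. Therefore
$$
pV_{2k}-V_k=\eta k\big(n(k-1)-(3k-1)\big)+O(\eta^2),
$$
which is positive for small $\eta$. So $(2k,k)$ is a trap. The inequality is strict, so the trap survives small changes of the values.

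As $p$ and all values tend to $1$, we have $V_j\to m$ and $a_i\to k/m$ for each of the finitely many partitions considered. Near this limit, the cost $c<1$ is cheap for all of them, and $h\ge\theta m$. The $V_j$ are distinct for almost every value vector. Theorem 3(b) gives the lower bound, and Theorems 2 and 3(a) give the cases $n=1$ and $n=m$. ∎

**Proof of Theorem 5.** By symmetry, all $V_j$ have a common value $V\ge1$, and $a_i\ge1/V$. Thus $c<1/m$ is cheap for every partition. Theorems 2 and 3(a) settle the two extreme partitions.

Let $\tau(z)$ be the probability that the origin is connected to $z$ in bond percolation on $\mathbb Z^2$. Put
$$
X=\sum_{z_1\ge1}\tau(z_1,0),\qquad Q=\sum_{z_1,z_2\ge1}\tau(z_1,z_2).
$$
Then $\chi(p)=1+4X+4Q$. Harris's inequality gives $\tau(z_1,z_2)\ge\tau(z_1,0)\tau(0,z_2)$, so $Q\ge X^2$.

If $Q\le1+X$, then $X\le(1+\sqrt5)/2$, and $\chi(p)\le5+8X\le9+4\sqrt5<18$. Our hypothesis therefore implies
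$$
Q>1+X. \tag{2}
$$

We next compare the torus with $\mathbb Z^2$. For $p<1/2$, the probability that the cluster of the origin reaches distance $r$ decays exponentially in $r$ (Kesten, 1980; Grimmett, 1999). Couple the two percolations on the box of radius $\lfloor qb/2\rfloor-1$ around a node. The clusters coincide unless they reach the boundary of this box.

That event contributes $o(1)$ to each expected cluster size as $b\to\infty$, because the torus has only $q^2b^2$ nodes and $\chi(p)<\infty$. Truncating the convergent sum $\sum_z\tau(z)$ at radius $\rho=\lfloor b/2\rfloor-1$, we obtain
$$
L_{ij}=\sum_{\|z\|_\infty\le\rho,\ j+z\in T_i}\tau(z)+o(1),\qquad V=\chi(p)+o(1),
$$
uniformly in $i$, $j$, and $q$. For the partition into squares, this gives the following estimates, each up to $o(1)$.

1. If $j$ is a corner of $T_i$, then $L_{ij}=1+2X+Q$.
2. If $j$ is any other node of $T_i$, then $L_{ij}\ge1+2X+Q+p$. Indeed, the square contains a closed quadrant of radius $\rho$ at $j$ and one further neighbor of $j$.
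3. If $j$ is a corner of $T_i$ and $k\ne i$, then $L_{kj}\le X+Q$. Here we use that the four squares meeting at a corner are distinct, since $q\ge2$.
4. If $j'\notin T_i$ is adjacent to a middle node of a side of $T_i$, then $L_{ij'}=X+2Q$.

Take $b$ large, fix $i$, and let $j$ minimize $L_{ij}$ over $T_i$. By estimates 1 and 2, $j$ is a corner. By estimate 4 and inequality (2), $(j,j')$ is a trap.

Apply Lemma 6 with $t=V$. Condition (i) holds by the choice of $j$, and condition (ii) holds by estimates 1–3. For every small $\delta>0$ we obtain a pure $3\delta$-ASE with damage $V\ge17$ and total spending at most $2\delta$. Since $OPT=cm$, the theorem follows. ∎
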